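# A Short Proof of the Ferguson–Kuo Theorem on Minimax Estimation of a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferguson and Kuo showed that the variance of an arbitrary distribution on $[0,1]$ has a minimax estimator that is linear in the sample variance in two cases: under squared error loss when $n=2,3$ or $5\le n\le13$, and under squared error divided by the (positive) variance when $2\le n\le11$. Their proof solves linear systems and evaluates Hankel determinants by computer. We give a proof that can be checked by hand. The cosine moments of a least favorable prior are generated by a single three-term recurrence, which serves for both losses. The existence of the prior is then read from a short table by diagonal dominance.

*AMS subject classifications.* Primary 62C20; Secondary 62G05, 42A70.

*Key words and phrases.* Minimax, nonparametric, least favorable prior, trigonometric moments, Toeplitz matrix.

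## 1. Introduction and Summary.

Let $X_1,\dots,X_n$ be a sample from an unknown distribution $F$ on $[0,1]$. Hodges and Lehmann (1950) found the minimax estimator of the mean of $F$ in two steps. A certain linear function of the sample mean has its largest risk at the Bernoulli distributions $B_p$, where that risk is constant, and the same function is Bayes for a beta prior on $p$.

Ferguson and Kuo (1994) took up the corresponding problem for the variance $\theta$ of $F$, with the losses
$$L_1=(\hat\theta-\theta)^2\qquad\text{and}\qquad L_2=(\hat\theta-\theta)^2/\theta .$$
Under $L_2$, only distributions with $\theta>0$ are allowed. To describe their estimators, let $S^2=\sum(X_i-\overline X)^2/(n-1)$, and for $n\ge2$ put
$$N=n(n-1),\qquad r=\sqrt{N(4n-6)},\qquad a=\frac N{N+r},\qquad b=\frac{(n-1)a}{2r}. \tag{1.1}$$
Define
$$\delta_n=aS^2+b,\qquad d_n=aS^2,\qquad \delta^*=\Big(1-\frac1{\sqrt2}\Big)S^2+b^*,\quad\text{where } b^*=\frac{\sqrt2-1}4 .$$
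Their theorem says that under $L_1$, $\delta^*$ is minimax for $n=2$ and $\delta_n$ is minimax for $n=3$ and $5\le n\le13$, while under $L_2$, $d_n$ is minimax for $2\le n\le11$. We prove all of this in Theorem 4.1, together with the admissibility of these rules in the Bernoulli problem.

The difficulty lies in the second step, since beta priors no longer serve. For each $n$ and each loss, Ferguson and Kuo set up a linear system for the moments of $\theta$ under the desired prior, with as many as seven unknowns. A computer solves the system and finds the signs of as many as fourteen Hankel determinants. We know of no other proof.

Our argument uses an angle $\phi$ as the parameter, with $\theta=(1+\cos\phi)/8$. The condition that the rule be Bayes then involves a second order differential operator, and this operator is tridiagonal on the functions $\cos j\phi$. So the moments $E\cos j\phi$ are obtained one after another, with no system to solve and no determinant to evaluate. The loss $L_2$ needs no separate theory, because dividing by $\theta$ removes one success and one failure from the likelihood. A finite numerical check remains, and it is printed in full.

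Section 2 gives the upper bound on the risk. It follows Ferguson and Kuo, who credit the inequality behind it to T. Liggett. Section 3 derives the recurrence. Section 4.1 checks that the resulting numbers are moments, and Section 4.2 completes the proof.

The new ingredient is the recurrence and its use. The passage from power moments to trigonometric moments is classical (see Grenander and Szegő (1958)), as are the matrix devices of Section 4.1. Priors with a prescribed linear posterior mean were studied by Diaconis and Ylvisaker (1979), whereas the posterior mean needed here is quadratic. For the admissibility of the maximum likelihood estimator of the binomial variance, see Brown, Chow and Fong (1992).

## 2. Equalizer Rules and Reduction to the Bernoulli Case.

Write $R_i$ for the risk under $L_i$. Both losses are convex, so we consider only nonrandomized rules.

**Lemma 2.1.** *For $n\ge2$ and every $F$ on $[0,1]$ (with $\theta>0$ in the case of $R_2$),*
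$$R_1(F,\delta_n)\le b^2\qquad\text{and}\qquad R_2(F,d_n)\le a^2/n,$$
*with equality when $F$ is Bernoulli. For $n=2$, $R_1(F,\delta^*)\le b^{*2}$, with equality at $B_0$, $B_{1/2}$ and $B_1$.*

**Proof.** Let $\mu_4$ be the fourth central moment of $F$. Since $|X_1-X_2|\le1$,
$$\mu_4+3\theta^2=\tfrac12E(X_1-X_2)^4\le\tfrac12E(X_1-X_2)^2=\theta,$$
with equality for Bernoulli $F$. Insert this in the standard formula $\operatorname{Var}S^2=\mu_4/n-(n-3)\theta^2/N$ (Wilks (1962), p. 199). For any constants $\alpha$ and $\beta$ we get
$$E(\alpha S^2+\beta-\theta)^2\le\Big((1-\alpha)^2-\frac{4n-6}N\alpha^2\Big)\theta^2+\Big(\frac{\alpha^2}n-2\beta(1-\alpha)\Big)\theta+\beta^2,$$
again with equality for Bernoulli $F$. The right side equals $b^2$ for $\delta_n$ and $a^2\theta/n$ for $d_n$. For $\delta^*$ it equals $b^{*2}-b^*\theta(1-4\theta)$, and $0\le\theta\le1/4$. ■

## 3. Priors with a Quadratic Posterior Mean.

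From now on $F=B_p$, so that $\theta=p(1-p)$. A sample with $w$ ones has $S^2=w(n-w)/N$, and our rules are quadratic in $w$. To find priors for which such rules are Bayes, put
$$p=\frac{1+\sin(\phi/2)}2,\qquad\theta=\frac{1+\cos\phi}8,\qquad-\pi\le\phi\le\pi .$$
Primes denote derivatives with respect to $\phi$.

**Lemma 3.1.** *For integers $0\le w\le m$, the likelihood $f_w=p^w(1-p)^{m-w}$ satisfies*
$$4\theta f_w''+\frac{2m-1}4\sin\phi\;f_w'=\big(m(m-1)\theta-w(m-w)\big)f_w .$$

**Proof.** By continuity we may take $|\phi|<\pi$. Let $u=w-mp$ and $t=1-2p$. Then $p'=\sqrt\theta/2$, $(\sqrt\theta)'=t/4$ and $\sin\phi=-4t\sqrt\theta$. Hence $f_w'=uf_w/(2\sqrt\theta)$, and
$$\sin\phi\;f_w'=-2tuf_w,\qquad4\theta f_w''=(u^2-m\theta-tu/2)f_w .$$
The left side of the identity is therefore $(u^2-mtu-m\theta)f_w$. So is the right side, because $w(m-w)=m^2\theta+mtu-u^2$. ■

Now fix an integer $m\ge1$ and constants $A>0$ and $B$. Let $K=\lfloor m/2\rfloor+1$ and
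$$P(j)=A+2j(2m-1-2j),$$
which is positive for $0\le j<K$. Define $c_0=1$, $c_1=8B/A-1$, and
$$P(j)\,c_{j+1}=(8j^2+2Ac_1)\,c_j-P(-j)\,c_{j-1},\qquad1\le j<K. \tag{3.1}$$
Let $T$ be the Toeplitz matrix $(c_{|i-k|})$, $0\le i,k\le K$.

We use the following classical fact. *If a real Toeplitz matrix $(c_{|i-k|})_{0\le i,k\le K}$ with $c_0=1$ is positive definite, then there is an even, continuous, strictly positive probability density $g$ on $[-\pi,\pi]$ such that $\int g(\phi)\cos j\phi\,d\phi=c_j$ for $0\le j\le K$.* One such $g$ is the spectral density of the autoregression with these autocovariances; see Brockwell and Davis (1991), Sections 4.4 and 8.1.

**Lemma 3.2.** *If $T$ is positive definite, there is a prior for $p$, with density bounded away from zero on $(0,1)$, under which the posterior mean of $\theta$ after $w$ successes in $m$ trials is*
$$\frac{w(m-w)+B}{m(m-1)+A},\qquad w=0,\dots,m. \tag{3.2}$$

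**Proof.** Give $\phi$ the density $g$. Since $p'\le1/4$, the density of $p$ is at least $4\min g$. Define
$$Df=4\theta f''+\frac{2m-1}4\sin\phi\;f'+(A\theta-B)f .$$
By Lemma 3.1,
$$Df_w=\big[(m(m-1)+A)\theta-w(m-w)-B\big]f_w,$$
so the assertion is that $E(Df_w)=0$ for each $w$.

The product formulas for sines and cosines give
$$16\,D\cos j\phi=P(j)\cos(j+1)\phi-(8j^2+2Ac_1)\cos j\phi+P(-j)\cos(j-1)\phi .$$
This has expectation zero for $1\le j<K$ by (3.1). It also has expectation zero for $j=0$, when it equals $2A(\cos\phi-c_1)$.

Now $f_w$ is a polynomial of degree $m$ in $\sin(\phi/2)$. Its even part is thus a linear combination of the $\cos j\phi$ with $0\le j<K$. Its odd part contributes nothing to $E(Df_w)$, because $D$ preserves parity and $g$ is even. Hence $E(Df_w)=0$. ■

We apply the lemma with the following constants:
$$\text{for }L_1:\qquad m=n,\qquad A=r,\qquad B=\frac{(n-1)r}{4(2n-3)}; \tag{3.3}$$
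$$\text{for }L_2:\qquad m=n-2,\qquad A=r+4n-6,\qquad B=n-1. \tag{3.4}$$
In both cases $m(m-1)+A=N+r$. Under (3.3) we have $B=Nb/a$, so (3.2) is the value of $\delta_n$ on a sample with $w$ ones. Under (3.4) the numerator of (3.2) is $(w+1)(n-w-1)$, so (3.2) is the value of $d_n$ on a sample with $w+1$ ones.

## 4. Minimax Estimators of the Variance.

### 4.1 Positive Definiteness.

Table 1 lists the numbers $1000c_j$, rounded to the nearest integer. Each line takes at most six steps of (3.1). For example, under $L_1$ with $n=12$ we have $c_1=1/21$, and the first and last steps are
$$c_2=\frac{15.091\,c_1-24.458}{116.458},\qquad c_7=\frac{295.091\,c_6+345.542\,c_5}{206.458}.$$
In every step used, $|8j^2+2Ac_1|+|P(-j)|<4P(j)$, so errors grow slowly and a pocket calculator suffices. The last column is the largest sum of absolute off-diagonal entries in a row of $1000\,T$, computed from the printed values. It is shown where it is below 1000.

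**Table 1.** Values of $1000c_j$.

| Loss | $n$ | $A$ | $j=1$ | 2 | 3 | 4 | 5 | 6 | 7 | Row sum |
|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| $L_1$ | 5 | 16.73320 | 143 | 231 | 368 | | | | | 742 |
| | 6 | 23.23790 | 111 | 102 | 154 | 375 | | | | 742 |
| | 7 | 30.39737 | 91 | 16 | 60 | 83 | | | | 258 |
| | 8 | 38.15757 | 77 | −48 | 13 | −35 | −29 | | | 263 |
| | 9 | 46.47580 | 67 | −98 | −13 | −89 | −117 | | | 384 |
| | 10 | 55.31727 | 59 | −140 | −28 | −116 | −140 | −385 | | 868 |
| | 11 | 64.65292 | 53 | −174 | −37 | −128 | −139 | −345 | | 876 |
| | 12 | 74.45804 | 48 | −204 | −42 | −134 | −131 | −300 | −648 | |
| | 13 | 84.71127 | 43 | −230 | −46 | −135 | −120 | −259 | −497 | |
| $L_2$ | 3 | 12 | 333 | | | | | | | 333 |
| | 4 | 20.95445 | 145 | −388 | | | | | | 533 |
| | 5 | 30.73320 | 41 | −444 | | | | | | 485 |
| | 6 | 41.23790 | −30 | −457 | −255 | | | | | 742 |
| | 7 | 52.39737 | −84 | −457 | −146 | | | | | 687 |
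| | 8 | 64.15757 | −127 | −452 | −71 | −224 | | | | |
| | 9 | 76.47580 | −163 | −444 | −16 | −147 | | | | |
| | 10 | 89.31727 | −194 | −435 | 28 | −104 | −49 | | | |
| | 11 | 102.65292 | −221 | −425 | 63 | −79 | −2 | | | |

**Lemma 4.1.** *The matrix $T$ is positive definite under (3.3) for $5\le n\le13$, and under (3.4) for $3\le n\le11$.*

**Proof.** We use diagonal dominance with weights. A symmetric matrix $M$ is positive definite if, for some weights $v_i>0$, all the *margins*
$$M_{ii}v_i-\sum_{k\ne i}|M_{ik}|v_k$$
are positive. This follows from $2|x_ix_k|\le x_i^2v_k/v_i+x_k^2v_i/v_k$. All entries below are multiplied by 1000. Each is a printed value or a sum or difference of two, so it is in error by at most 1. A margin is therefore in error by at most $\sum v_k$.

Unit weights settle the twelve lines of Table 1 that show a row sum, since these sums are at most 876.

For $L_2$ with $n=8$ and $n=9$, take $v=(4,4,5,4,4)$. The margins are $(52,765,368,765,52)$ and $(476,693,144,693,476)$, and all exceed $\sum v_k=21$.

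In the remaining four cases $K$ is odd. Since $T$ commutes with reversal of the coordinates, it suffices to consider symmetric and antisymmetric vectors separately. On these, $T$ acts as the half-size matrices
$$T^\pm=(c_{|i-k|}\pm c_{K-i-k}),\qquad0\le i,k\le(K-1)/2 .$$
In all four cases the diagonal entries of $T^-$ exceed 930 and its absolute off-diagonal row sums are below 710, so unit weights suffice. The off-diagonal entries of $T^+$ are negative, so its margins are the components of $T^+v$:

$$L_1,\ n=12:\quad\begin{pmatrix}352&-252&-335&-176\\-252&869&-86&-246\\-335&-86&958&-156\\-176&-246&-156&1048\end{pmatrix}\begin{pmatrix}13\\6\\6\\5\end{pmatrix}=\begin{pmatrix}174\\192\\97\\540\end{pmatrix},$$

$$L_1,\ n=13:\quad\begin{pmatrix}503&-216&-350&-181\\-216&880&-92&-276\\-350&-92&954&-187\\-181&-276&-187&1043\end{pmatrix}\begin{pmatrix}5\\3\\3\\3\end{pmatrix}=\begin{pmatrix}274\\456\\275\\835\end{pmatrix},$$

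$$L_2,\ n=10:\quad\begin{pmatrix}951&-298&-407\\-298&1028&-629\\-407&-629&806\end{pmatrix}\begin{pmatrix}16\\19\\23\end{pmatrix}=\begin{pmatrix}193\\297\\75\end{pmatrix},$$

$$L_2,\ n=11:\quad\begin{pmatrix}998&-300&-362\\-300&1063&-646\\-362&-646&779\end{pmatrix}\begin{pmatrix}7\\9\\11\end{pmatrix}=\begin{pmatrix}304\\361\\221\end{pmatrix}.$$

In each case every margin exceeds $\sum v_k$. ■

### 4.2 Minimaxity among All Estimators.

**Theorem 4.1** (Ferguson and Kuo). *Consider estimating the variance of an arbitrary distribution on $[0,1]$ from a sample of size $n$.*

*(a) Under $L_1$, the rule $\delta^*$ is minimax for $n=2$, with maximum risk $b^{*2}$. The rule $\delta_n$ is minimax for $n=3$ and $5\le n\le13$, with maximum risk $b^2$.*

*(b) Under $L_2$, with $\theta>0$, the rule $d_n$ is minimax for $2\le n\le11$, with maximum risk $a^2/n$.*

*In each case there is a least favorable prior carried by the Bernoulli distributions. (For $L_2$ and $n=2$, this is relative to the rules of bounded risk.) Each rule is also minimax and admissible when $F$ is restricted to be Bernoulli.*

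**Proof.** Let $V$ be the stated maximum risk. By Lemma 2.1 the risk of the stated rule never exceeds $V$. It is enough to find a prior on $p$ under which this risk equals $V$ with probability one and the rule is the unique Bayes rule on $\{0,1\}^n$. Every other rule then has Bayes risk at least $V$. So the stated rule is minimax in both problems, and the prior is least favorable. Uniqueness gives admissibility in the Bernoulli problem.

*Loss $L_1$, $5\le n\le13$.* Take the prior given by Lemmas 3.2 and 4.1 with the constants (3.3). The unique Bayes rule is the posterior mean of $\theta$, which is $\delta_n$.

*Loss $L_2$, $3\le n\le11$.* Take the prior given by the same lemmas with the constants (3.4). On a sample with $w$ ones, the Bayes estimate $d$ minimizes
$$E\big[(d-\theta)^2\,p^{w-1}(1-p)^{n-w-1}\big].$$
If $w=0$ or $w=n$, this is finite only for $d=0$, because the prior density is bounded away from zero. Otherwise the unique minimizer is the posterior mean of $\theta$ after $w-1$ successes in $n-2$ trials. In both cases $d$ is the value of $d_n$.

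*Loss $L_1$, $n=2,3$.* Put mass $\gamma$ at $p=1/2$ and mass $(1-\gamma)/2$ at each of $0$ and $1$. The posterior mean of $\theta$ is $1/4$ on a sample containing both zeros and ones. On a constant sample it is
$$\frac14\cdot\frac{\gamma}{\gamma+2^{n-1}(1-\gamma)}.$$
This rule is $\delta^*$ when $n=2$ and $\gamma=2-\sqrt2$. It is $\delta_3=S^2/2+1/12$ when $n=3$ and $\gamma=2/3$.

*Loss $L_2$, $n=2$.* Only rules of bounded risk can compete with $d_2$. Letting $p$ tend to $0$ and to $1$ shows that such a rule vanishes on the samples $(0,0)$ and $(1,1)$. Among these rules, the unique Bayes rule for the point mass at $p=1/2$ takes the value $1/4$ on the other two samples. This rule is $d_2$. ■

The recurrence also shows why $n=4$ is missing from (a). If $\delta_4$ were Bayes for some prior on $p$, then $E(Df_w)=0$ for $0\le w\le4$. The functions $1$, $\cos\phi$ and $\cos2\phi$ are linear combinations of these $f_w$, so the cosine moments of the prior would be the $c_j$ of Section 3. These are $c_1=.2$, $c_2=.454\cdots$ and $c_3=1.008\cdots$, and $E\cos3\phi$ cannot exceed 1.
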